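\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xx}{{\bf x}}
\newcommand{\vv}{{\bf v}}
\newcommand{\bb}{{\bf b}}
\newcommand{\EE}{{\bf E}}
\newcommand{\JJ}{{\bf J}}
\newcommand{\KK}{{\bf K}}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Relaxation of full-horizon magnetic control for the planar Vlasov--Poisson system without amplitude constraints}
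\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe what an external magnetic field of unrestricted amplitude can do to a two-dimensional Vlasov--Poisson plasma within a prescribed time. The plasma lies in a channel with reflecting walls, and the data are bounded with bounded velocities. We prove that the weak limits of controlled solutions, along strongly convergent initial data, are exactly the solutions of a relaxed system, made of one angle-averaged conservation law for each level set of the distribution function. Two fixed coils generate all of them. The initial datum can be kept fixed if the relaxed flux has bounded variation in the kinetic energy, if the datum is Baire generic, or if there is no self-consistent field. An example shows that it cannot always be kept fixed. Without self-consistent field, for symmetric slab data and costs that depend on speed and increase toward the walls, we solve the control problem explicitly. The optimal evolution is given by entropy solutions of a traffic conservation law, follows an instantaneous rule, and is the same for all horizons. For every positive coupling, in contrast, we exhibit a slab plasma that can be removed from a boundary strip, but not by any slab motion directed only inward.
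\end{abstract}

\noindent\textbf{MSC} 35Q83; 35Q93; 49J45; 93B03; 35L65; 82D10

\section{Introduction}

A magnetic field turns charged particles without changing their speed. Magnetic confinement uses this limited action to keep a hot plasma away from material walls, and when collisions are rare it has to be studied at the kinetic level. For Vlasov models, confinement is known for fields that become singular at the wall \cite{CCM,NNS}, and controllability is known when particle sources are allowed \cite{Glass,GHK}. For optimal magnetic control, existence of minimizers and necessary conditions were obtained in \cite{Knopf,KW}, and a particle-in-cell method was developed in \cite{BKSW}.

Albi, Dimarco, Ferrarese and Pareschi \cite{ADFP} recently considered, in a periodic channel with reflecting walls, the system
\begin{equation}\label{eq:VP}
\begin{split}
&\partial_t f+\vv\cdot\nabla_\xx f+(\EE+B\,\vv^\perp)\cdot\nabla_\vv f=0,\qquad f(0)=f_0,\\
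&\EE=-\nabla_\xx\phi,\qquad -\Delta_\xx\phi=\kappa(\rho-\bar\rho),\qquad \rho=\int_{\RR^2}f\,d\vv .
\end{split}
\end{equation}
Here $\vv^\perp=(v_y,-v_x)$, $\bar\rho$ is the mean of $\rho$, and we have displayed the coupling constant $\kappa\ge0$. The control is a combination of finitely many fixed profiles, which we call coils:
\begin{equation}\label{eq:coils}
B(t,\xx)=\bb(t)\cdot\KK(\xx)=\sum_{i=1}^r b_i(t)K_i(\xx).
\end{equation}
They optimize $\bb$ on an interval $[0,T]$ by an adjoint method, and observe a modest gain over the instantaneous feedback of \cite{ADFPinst}. First-order conditions cannot say how far either control is from the best possible one. This leaves three questions. Which evolutions can a magnetic field produce on $[0,T]$? How much is lost by using few coils? When does anticipation help?

We study these questions when the amplitude of $B$ is not constrained. Let $k=|\vv|^2/2$. On each circle $\{\xx,k\text{ fixed}\}$, let $m$ be the fraction occupied by the set $\{f>\lambda\}$, and let $\JJ$ be the corresponding flux. Whatever $B$ is,
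\begin{equation}\label{eq:intro}
\partial_t m+\nabla_\xx\cdot\JJ+\EE\cdot\partial_k\JJ=0,\qquad |\JJ|\le \frac{|\vv|}{\pi}\sin(\pi m).
\end{equation}
The inequality is a congestion effect due to Liouville's theorem: a full circle carries no flux. Theorem~\ref{thm:main} shows that these conservation laws are the only restriction. Every mixture of level sets that satisfies them is a weak limit of solutions of \eqref{eq:VP}, on the same time interval, driven by two fixed coils. In general this requires an arbitrarily small change of $f_0$. No change is needed if $\JJ$ has bounded variation in $k$, if $f_0$ is generic, or if $\kappa=0$.

We then use this description to compare instantaneous and full-horizon control. For $\kappa=0$ and symmetric slab data, Theorem~\ref{thm:opt} gives one explicit evolution that minimizes the content of every boundary strip, at every speed and every time. It always moves particles inward as fast as \eqref{eq:intro} permits. For $\kappa>0$, Proposition~\ref{prop:ant} shows that inward motion may achieve nothing while an anticipating control empties the strip.

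The closest controllability result that we know is that of Kazandjian, Pozzoli and Sigalotti \cite{KPS}. They show that certain linear Liouville equations, controlled by finitely many potentials, approximately reach every rearrangement of the datum in arbitrarily small time. Our construction of the coil currents shares two tools with theirs: Poisson brackets, in the tradition of \cite{AS}, and the approximation of permutations by Hamiltonian flows. Magnetic controls cannot accelerate particles, however, so here the horizon is a real constraint, and the equation is nonlinear. Lu and Wang \cite{LW} point out that magnetic controls do not act directly on radial velocity moments. Theorem~\ref{thm:main} is a converse to the local form of that observation. Ciss\'e and Boutayeb \cite{CB} characterize quadratic accessibility for a reduced Vlasov--Maxwell system near a Gaussian equilibrium. We know of no earlier characterization of magnetically controlled trajectories on a given horizon.

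Several other ideas are borrowed. The use of level sets comes from the kinetic formulation of conservation laws \cite{Brenier,LPT}, and alternating free motion with rearrangement is the idea of Brenier's transport-collapse scheme \cite{Brenier}. Entropy solutions appear as extremal relaxed solutions for porous media in \cite{Otto,Sz}. Our lower bound is the moving observer argument of traffic theory \cite{Daganzo}, and optimality for all horizons at once is analogous to Gale's theorem on network flows \cite{Gale}.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:relaxed} derives the relaxed system and states the main theorem, whose proof is completed in Section~\ref{sec:approx}. Section~\ref{sec:compare} treats the confinement problem, and Section~\ref{sec:concl} lists what remains open. The appendix shows that the change of datum cannot always be avoided.

\section{Problem setting}\label{sec:setting}

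Let $\TT=\RR/2\pi\mathbb Z$, $\xx=(x,y)\in\Omega=\TT\times(-1,1)$, and fix $T>0$. We write
\[
\vv=s\,\omega(\theta),\qquad \omega(\theta)=(\cos\theta,\sin\theta),\qquad k=s^2/2,\qquad d\vv=dk\,d\theta,
\]
and denote by $\av{\cdot}$ the average over $\theta$. At the walls we impose specular reflection on $f$ and the Neumann condition on $\phi$. Equivalently, we work on the doubled torus $\TT\times(\RR/4\mathbb Z)$, with $f,\phi$ even and $B$ odd under $(y,v_y)\mapsto(2-y,-v_y)$. All equations and spatial convolutions are understood on this torus.

Since a constant factor in $f$ can be absorbed in $\kappa$, we take the data in
\[
\DD=\{f_0:\ 0\le f_0\le1,\ R(f_0)<\infty\},
\]
where $R(f_0)$ is the largest speed in the essential support of $f_0$. We give $\DD$ the distance $\|f_0-g_0\|_{L^1}+|R(f_0)-R(g_0)|$. The function $R$ is lower semicontinuous in $L^1$, so its graph is a $G_\delta$ subset of $\{f_0\in L^1:0\le f_0\le 1\}\times\RR$. Hence $\DD$ is a Baire space.

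A field $B$ is \emph{admissible} if it is bounded and lies in $L^1(0,T;BV(\Omega))$. A \emph{solution} is a bounded weak solution of \eqref{eq:VP} with bounded velocity support. By Ambrosio's theorem on divergence-free $BV$ fields \cite{Ambrosio}, every solution satisfies $f(t)\circ Z_t=f_0$, where $Z_t$ is a measure-preserving flow that solves the characteristic equations for almost every starting point. Solutions exist by the usual regularization, because the bounds below make the electric fields compact. We do not need uniqueness for $B\ne0$ in our constructions, which apply to every choice of solution.

\begin{lemma}\label{lem:bounds}
Let $R(f_0)\le R_0$ and $\kappa\le\kappa_0$.
\begin{enumerate}[(i)]
\item On $[0,T]$ the speeds are bounded, and $\EE$ is bounded, log-Lipschitz in $\xx$ and uniformly continuous in $(t,\xx)$. The constants and the modulus depend only on $R_0,\kappa_0,T$.
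\item For $B=0$ the solution is unique, and depends continuously in $C([0,T];L^1)$ on $(f_0,\kappa)\in L^1\times\RR$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel giving $\EE$ is $O(1/|\xx|)$, so
\begin{equation}\label{eq:elliptic}
\|\EE\|_{L^\infty}\le C\kappa\|\rho\|_{L^1}^{1/2}\|\rho\|_{L^\infty}^{1/2},\qquad \|\EE-\EE'\|_{L^1}\le C\kappa\|\rho-\rho'\|_{L^1}.
\end{equation}
With $R(t)=R(f(t))$ we have $\rho\le\pi R^2$. As $B$ does no work, $R(t)\le R_0+C\int_0^tR$. Thus $R$, $\rho$ and the current are bounded, and $\EE$ is bounded and log-Lipschitz. The continuity equation makes $\EE$ Lipschitz in time with values in $L^2$, which completes (i).

For $B=0$, solutions with bounded density are unique by Loeper's theorem \cite{Loeper}, whose proof is the same on the torus. If the data and couplings converge, then by (i) the fields, and hence the flows, converge locally uniformly along a subsequence. The solutions then converge in $C([0,T];L^1)$, and uniqueness identifies the limit.
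\end{proof}

We assume throughout that the coils satisfy
\begin{equation}\label{eq:K}
\KK\in C^2(\overline\Omega;\RR^r),\qquad \KK\text{ is injective and }K_1>0\text{ in }\Omega,\qquad \nabla K_1\neq0\text{ a.e.}
\end{equation}
An example with $r=2$ is $\KK=(4+(2+y)\cos x,\ 4+(2+y)\sin x)$. We speak of the \emph{slab case} when the datum and the evolution to be produced do not depend on $x$. There we may use \emph{slab coils} $\KK(y)$, which satisfy \eqref{eq:K} with $(-1,1)$ in place of $\Omega$. The single coil $K_1=2+y$ is an example. So are two adjacent logistic profiles in $y$ from \cite{ADFP}, since their ratio is strictly monotone.

The cost has the form
\begin{equation}\label{eq:cost}
\mathcal J(f)=\int_0^T\mathcal C(f(t))\,dt+\mathcal C_T(f(T)),
\end{equation}
where $\mathcal C,\mathcal C_T$ are continuous functions of finitely many moments $\int\varphi f$, with $\varphi$ locally bounded. This includes the tracking and dispersion terms of \cite{ADFP}. Let $V_\KK(f_0)$ be the infimum of $\mathcal J$ over solutions driven by \eqref{eq:coils} with $\bb$ bounded. It is the limit of the optimal values of the problem of \cite{ADFP} as the amplitude bound tends to infinity and the control penalty tends to zero.

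\section{Derivation of the relaxed system}\label{sec:relaxed}

\subsection{Angle-averaged conservation laws}

For $\lambda\in(0,1)$ set $\chi_f={\bf 1}_{\{f>\lambda\}}$. We denote by $\|\cdot\|$ the $L^1$ norm for the measure $d\xx\,dk\,\frac{d\theta}{2\pi}\,d\lambda$, so that $\|\chi_f-\chi_g\|=\|f-g\|$. If $f$ is a solution, $\chi_f$ satisfies the same transport equation. We test it against functions $\psi(t,\xx,|\vv|^2/2,\lambda)$. The magnetic term disappears, and $F=\chi_f$ has the following properties.

\begin{definition}
Let $F(t,\xx,\vv,\lambda)\in[0,1]$ be measurable, defined for each $t\in[0,T]$, nonincreasing in $\lambda$, and zero for large $|\vv|$. Set
\[
f=\int_0^1F\,d\lambda,\qquad m=\av F,\qquad \JJ=\av{\vv F},
\]
extend $m,\JJ$ by zero to $k<0$, and let $\EE$ be the field of $f$. We call $F$ a \emph{relaxed solution} with datum $f_0$ if $m$ is weakly continuous in $t$ and, in the sense of distributions with $k\in\RR$,
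\begin{equation}\label{eq:relaxed}
\partial_tm+\nabla_\xx\cdot\JJ+\EE\cdot\partial_k\JJ=0,\qquad m(0)=\av{\chi_{f_0}}.
\end{equation}
\end{definition}

As in Lemma~\ref{lem:bounds}, $\EE$ is continuous. Among functions on the circle with values in $[0,1]$ and mean $m$, the flux in a given direction is maximized only by the indicator of the arc centered on that direction. Therefore
\begin{equation}\label{eq:Q}
|\JJ|\le sQ(m),\qquad Q(m)=\frac{\sin(\pi m)}{\pi}.
\end{equation}

\subsection{Characterization of the controlled trajectories}

Choose continuous, compactly supported functions $\varphi_j(\xx,\vv,\lambda)$, with $|\varphi_j|\le1$ and dense span in $L^1$. Define
\[
d_0(F,G)=\sum_{j\ge1}2^{-j}\Big|\int(F-G)\varphi_j\Big|,\qquad
d(F,G)=\int_0^Td_0(F(t),G(t))\,dt+d_0(F(T),G(T)).
\]
Then $d_0(F,G)\le\|F-G\|$. When the velocity supports are uniformly bounded, $d_0$ metrizes weak convergence and $\mathcal J$ is continuous for $d$.

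\begin{theorem}\label{thm:main}
Let $\kappa\ge0$, $T>0$ and $f_0\in\DD$, and assume \eqref{eq:K}.
\begin{enumerate}[(a)]
\item Let $f_n$ be solutions for arbitrary admissible fields $B_n$, with data $f_0^n\to f_0$ in $\DD$. Along a subsequence, $\chi_{f_n}$ converges to a relaxed solution with datum $f_0$, weakly in $(t,\xx,\vv,\lambda)$ and weakly at $t=T$.
\item Conversely, let $F$ be a relaxed solution with datum $f_0$. There are data $f_0^n\to f_0$ in $\DD$, equimeasurable with $f_0$, and piecewise constant controls $\bb_n$, such that any corresponding solutions of \eqref{eq:VP}--\eqref{eq:coils} satisfy $d(\chi_{f_n},F)\to0$ and $\EE_n\to\EE$ uniformly.
\item In (b) one can take $f_0^n=f_0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\kappa=0$;
\item the flux has bounded variation in the energy, that is,
\begin{equation}\label{eq:BV}
L:=\operatorname*{ess\,sup}_{t,\xx}\int_0^1\operatorname{Var}_k\JJ(t,\xx,\cdot,\lambda)\,d\lambda<\infty;
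\end{equation}
\item $f_0$ belongs to a certain dense $G_\delta$ set $\DD_*\subset\DD$, which depends only on $\kappa$ and $T$.
\end{enumerate}
\end{enumerate}
In the slab case, (b), (c)(i) and (c)(ii) also hold with slab coils.
\end{theorem}

The controls $\bb_n$ are not claimed to be bounded uniformly in $n$. By the coarea formula, \eqref{eq:BV} holds for $F=\chi_f$ whenever $f$ is Lipschitz. So two coils reproduce, from the exact datum, any Lipschitz solution driven by any field. Note also that $\rho$ determines $\EE$. Whether a given history $\rho(t,\xx)$ comes from a relaxed solution is therefore a linear feasibility problem for $F$, even for $\kappa>0$.

\begin{corollary}
Let $V_{\rm rel}(f_0)$ be the infimum of $\mathcal J$ over relaxed solutions. No admissible field achieves a cost below $V_{\rm rel}(f_0)$. If $\kappa=0$ or $f_0\in\DD_*$, then $V_\KK(f_0)=V_{\rm rel}(f_0)$ for all coils satisfying \eqref{eq:K}.
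\end{corollary}

Indeed, solutions are relaxed solutions, and the equality follows from part (c).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:bounds}, along a subsequence $\EE_n$ converges uniformly, while $\chi_{f_n}$ and $\chi_{f_n(T)}$ converge weakly. By \eqref{eq:relaxed} the $m_n$ are weakly equicontinuous in time, so we may assume that $m_n(t)\rightharpoonup m(t)$ for every $t$. Every term of \eqref{eq:relaxed} passes to the limit. On the null set of times $t<T$ where $\av{F(t)}\ne m(t)$, we set $F(t)=m(t)$. The same proof allows couplings $\kappa_n\to\kappa$.
\end{proof}

\section{Approximation and construction of the control}\label{sec:approx}

We first approximate a relaxed solution by a plasma whose velocity directions are rearranged at finitely many instants. We then produce these rearrangements with the coils. In the slab case all the objects constructed are taken independent of $x$, with no other change.

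\subsection{Instantaneous rearrangements}

A \emph{flip} is a map that replaces $\theta$ by $2\theta_0-\theta$ when $(\xx,k)$ lies in a box $A$ and $|\theta-\theta_0|<a<\pi$, and is the identity elsewhere. A \emph{shuffle} is a finite composition of flips. An \emph{impulsive solution} $g$ solves \eqref{eq:VP} with $B=0$ between times $0=t_0<\dots<t_M=T$, and satisfies
\[
g(0^-)=f_0,\qquad g(t_j)=g(t_j^-)\circ\Sigma_j,\quad j=0,\dots,M,
\]
for some shuffles $\Sigma_j$. Shuffles preserve $\xx$, $k$ and the measure, so Lemma~\ref{lem:bounds}(i) holds for impulsive solutions.

\begin{lemma}\label{lem:sort}
For $f,g\in\DD$ we have $\inf_\Sigma\|f\circ\Sigma-g\|=\|\av{\chi_f}-\av{\chi_g}\|$, where the infimum is over shuffles.
\end{lemma}

\begin{proof}
The inequality $\ge$ follows by averaging in $\theta$. Both sides are Lipschitz in $f$ and $g$, so for the converse we may assume that $f,g$ are constant on the cells of a product grid. Flips exchange adjacent angular cells, and so they generate all permutations of the cells above each box. Choose $\Sigma$ so that $f\circ\Sigma$ and $g$ are ordered alike above each box. For each $\lambda$ and on each circle, one of their two level sets then contains the other. This gives equality.
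\end{proof}

\subsection{Tracking a relaxed solution}

Equation \eqref{eq:relaxed} is invariant under translations in $k$, and these do not change $\rho$. This gives an exact regularization of the nonlinear system. Let $\eta$ be a smooth probability density supported in $(1,2)$, let $\eta_\ell=\eta(\cdot/\ell)/\ell$, and define
\begin{equation}\label{eq:S}
S_\ell F(k,\theta)=\int_0^k\eta_\ell(k-k')\Big[\sqrt{k'/k}\;F(k',\theta)+\big(1-\sqrt{k'/k}\big)\,m(k')\Big]dk' .
\end{equation}
This function has values in $[0,1]$ and is nonincreasing in $\lambda$. Its moments are $m*_k\eta_\ell$ and $\JJ*_k\eta_\ell$. It therefore solves the conservation law in \eqref{eq:relaxed} with the same $\rho$ and $\EE$, and it satisfies \eqref{eq:BV}. Moreover $\|S_\ell F(t)-F(t)\|\to0$ for every $t$ as $\ell\to0$.

\begin{proposition}\label{prop:track}
Let $F$ be a relaxed solution with datum $f_0$. If $\kappa=0$ or \eqref{eq:BV} holds, there are impulsive solutions $g$ with datum $f_0$ for which $d(\chi_g,F)$ is arbitrarily small.
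\end{proposition}

\begin{proof}
We use three parameters $\ell,N,h$, chosen in this order. When $\kappa=0$, all terms containing $L$ are absent.

\emph{Step 1: smoothing.} Extend $F$ by $m(0)$ for $t<0$ and by $m(T)$ for $t>T$. The conservation law then holds for all $t$. Let $F^\ell$ be $S_\ell F$ mollified with even kernels, at scale $\ell$ in $\xx$ and $\ell^2$ in $t$. It vanishes for $k\le\ell$, and its derivatives in $(t,\xx,k)$ are bounded. Let $m^\ell,\JJ^\ell,\EE^\ell$ be its moments and its field. They are the mollifications of $m,\JJ,\EE$, so
\begin{equation}\label{eq:smooth}
\partial_tm^\ell+\nabla_\xx\cdot\JJ^\ell+\EE^\ell\cdot\partial_k\JJ^\ell=r^\ell:=\EE^\ell\cdot\partial_k\JJ^\ell-(\EE\cdot\partial_k\JJ)^\ell .
\end{equation}
If $\varpi$ is a modulus of continuity of $\EE$, then \eqref{eq:BV} gives
\begin{equation}\label{eq:comm}
\sup_{t,\xx}\iint|\partial_k\JJ^\ell|\,dk\,d\lambda\le L,\qquad \sup_t\|r^\ell(t)\|\le CL\,\varpi(C\ell).
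\end{equation}
As $\ell\to0$ we have $\int_0^T\|F^\ell-F\|\,dt\to0$. We also have $\|m^\ell(t)-m(t)\|\to0$ for every $t$. Indeed, after smoothing in $(\xx,k)$ the time derivative of $m$ is $O(1/\ell)$ by \eqref{eq:relaxed}, so smoothing in time changes it by $O(\ell)$.

\emph{Step 2: replacing mixtures by sets.} Divide the circle into $N$ equal sectors $I_p$ with centers $\theta_p=2\pi p/N$, and put
\begin{equation}\label{eq:comb}
a_p=\frac12\int_{I_p}F^\ell\,d\theta,\qquad G=\sum_{p=1}^N{\bf 1}_{\{|\theta-\theta_p|<a_p\}} .
\end{equation}
The function $G(t)$ has values in $\{0,1\}$ and is nonincreasing in $\lambda$, so it equals $\chi_{\tilde g}$ for some $\tilde g\in\DD$. It has the same integral as $F^\ell(t)$ on each sector. Hence $\av G=m^\ell$, and $d_0(G(t),F^\ell(t))\to0$ uniformly in $t$ as $N\to\infty$. Its flux is
\[
\JJ^{\ell,N}=\frac s\pi\sum_p\omega(\theta_p)\sin a_p .
\]
Since $a_p$ and its first derivatives are bounded by $C_\ell/N$, the difference $\JJ^{\ell,N}-\JJ^\ell$ and its first derivatives in $(\xx,k)$ are bounded by $C_\ell/N$.

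\emph{Step 3: one time step.} Let $h=T/M$ and $t_j=jh$. Suppose that $g$ has been constructed before $t_j$, and set
\[
u_j=\|\av{\chi_{g(t_j^-)}}-m^\ell(t_j)\| .
\]
For $j<M$, Lemma~\ref{lem:sort} provides $\Sigma_j$ with
\begin{equation}\label{eq:choice}
\|\chi_{g(t_j)}-G(t_j)\|\le u_j+h^2 .
\end{equation}
Let $Z$ be the flow of $g$ from $t_j$ to $t_{j+1}$. Let $\EE'$ be the field of $g$ at $t_j$, and write $D=\nabla_\xx+\EE'\partial_k$. We claim that
\begin{equation}\label{eq:step}
\av{G(t_j)\circ Z^{-1}}=m^\ell(t_j)-h\,D\cdot\JJ^{\ell,N}(t_j)+o(h).
\end{equation}
For fixed $\ell$ and $N$, the remainder is uniform in all variables and in the earlier shuffles.

For small $h$ both sides vanish on $k\le\ell/2$. For $k\ge\ell/2$, Lemma~\ref{lem:bounds}(i) gives
\[
Z^{-1}(\xx,k,\theta)=\big(\xx-hs\,\omega,\ k-hs\,\EE'\cdot\omega,\ \theta-hs^{-1}\EE'\cdot\omega'\big)+o(h),
\]
where $\omega'=d\omega/d\theta$. Fix $(\xx,k,\lambda)$ and let $\theta^\pm=\theta_p\pm a_p$. Up to a set of length $o(h)$, the point $Z^{-1}(\xx,k,\theta)$ lies in the $p$-th arc of \eqref{eq:comb} exactly when $\vartheta^-<\theta<\vartheta^+$, where
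\[
\vartheta^\pm=\theta^\pm\mp hs\,\omega(\theta^\pm)\cdot Da_p+hs^{-1}\EE'\cdot\omega'(\theta^\pm).
\]
We have $\omega(\theta^+)+\omega(\theta^-)=2\omega(\theta_p)\cos a_p$, $\omega'(\theta^+)-\omega'(\theta^-)=-2\omega(\theta_p)\sin a_p$, and $\partial_ks=1/s$. Therefore
\[
\vartheta^+-\vartheta^-=2a_p-2h\,D\cdot\big(s\,\omega(\theta_p)\sin a_p\big).
\]
This number is at least $-Ch^2$, because a nonnegative function with bounded second derivatives satisfies $|Da_p|\le C\sqrt{a_p}$. It is thus the length of the set in question, up to $o(h)$. Summing over $p$ and dividing by $2\pi$ proves \eqref{eq:step}.

\emph{Step 4: stability.} We have $\chi_{g(t_{j+1}^-)}=\chi_{g(t_j)}\circ Z^{-1}$. Neither composition with $Z^{-1}$ nor averaging increases the norm. So \eqref{eq:smooth}, \eqref{eq:choice} and \eqref{eq:step} yield
\[
u_{j+1}\le u_j+h\big\|(\EE'-\EE^\ell(t_j))\cdot\partial_k\JJ^\ell(t_j)\big\|+h\|r^\ell(t_j)\|+C_\ell h/N+o(h).
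\]
By \eqref{eq:elliptic}, $\|\EE'-\EE^\ell(t_j)\|_{L^1}\le C\kappa u_j$. With \eqref{eq:comm} and Gronwall's inequality we obtain
\begin{equation}\label{eq:gronwall}
\limsup_{h\to0}\,\max_ju_j\le e^{C\kappa LT}\Big(\|m^\ell(0)-m(0)\|+CTL\,\varpi(C\ell)+TC_\ell/N\Big).
\end{equation}
The exponential does not depend on $\ell$ or $N$, so the right-hand side can be made arbitrarily small.

For $t_j\le t<t_{j+1}$ the endpoints of the arcs move by $O(h)$, and hence $\|\chi_{g(t)}-G(t)\|\le u_j+O(h)$. At time $T$, let $G_T$ be given by \eqref{eq:comb} with $F(T)$ in place of $F^\ell$. Then $d_0(G_T,F(T))\to0$ as $N\to\infty$, and Lemma~\ref{lem:sort} provides a last shuffle with
\[
\|\chi_{g(T)}-G_T\|\le u_M+\|m^\ell(T)-m(T)\|+h^2 .
\]
Taking $\ell$ small, then $N$ large, then $h$ small completes the proof.
\end{proof}

\subsection{From rearrangements to coil currents}

A single magnetic pulse rotates all velocities at a point by the same angle. To treat different directions differently, we use the fast phase $\xi=K_1(\xx)/\varepsilon\in\TT$. It changes by order one in a time of order $\varepsilon$, at a rate that depends on $\vv$.

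Let $\Omega'$ be a compact subset of $\Omega\cap\{\nabla K_1\ne0\}$, and let $P=\Omega'\times[s_0,s_1]$ with $0<s_0<s_1$. For parameters $(\xx,s)\in P$ we consider two kinds of maps of the torus $(\xi,\theta)\in\TT^2$:
\begin{align*}
\text{kicks:}&\quad\theta\mapsto\theta+n\xi+\bb\cdot\KK(\xx),&& n\in\mathbb Z,\ \bb\in\RR^r,\\
\text{flights:}&\quad\xi\mapsto\xi+\tau s\,\nabla K_1(\xx)\cdot\omega(\theta),&&\tau\ge0 .
\end{align*}
A \emph{word} is a finite composition of such maps.

\begin{lemma}\label{lem:words}
For every real $H\in C(P;C^\infty(\TT^2))$, the time-one map of $\dot\xi=\partial_\theta H$, $\dot\theta=-\partial_\xi H$ is a uniform limit of words on $P\times\TT^2$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of $H$ whose flow is a uniform limit of words at every positive time. It is closed, and it is a convex cone by the Lie--Trotter formula. By the commutator formula, $\mathcal L=\mathcal H\cap(-\mathcal H)$ is a Lie algebra for the Poisson bracket. Both formulas converge uniformly on the compact set $P$.

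Flights are generated by $s\,\mathrm{Im}(ze^{i\theta})$, where $z=\partial_xK_1-i\partial_yK_1$ does not vanish on $\Omega'$. Kicks preserve area, and their inverses are kicks. By conjugation,
\begin{equation}\label{eq:gen}
s\,\mathrm{Im}\big(z\,e^{i\bb\cdot\KK}e^{i(n\xi+\theta)}\big)\in\mathcal H\qquad\text{for all }n,\bb .
\end{equation}

We claim that the convex cone generated by the functions $e^{i\bb\cdot\KK}$ is dense in $C(\Omega';\mathbb C)$. Otherwise, by the Hahn--Banach theorem, there is a complex measure $\sigma\ne0$ on $\Omega'$ with
\[
\varphi(\bb):=\mathrm{Re}\int e^{i\bb\cdot\KK}d\sigma\ge0\qquad\text{for all }\bb .
\]
The function $\varphi$ is the Fourier transform of $\nu=\frac12\big(\KK_\#\sigma+(-\KK)_\#\bar\sigma\big)$. Since $K_1>0$, the two terms have disjoint supports that avoid the origin. Let $w$ be a product of Fej\'er kernels whose Fourier transform is supported near the origin. Then $\int\varphi w=0$, and $w>0$ almost everywhere. Hence $\varphi=0$, so $\nu=0$ and $\KK_\#\sigma=0$. As $\KK$ is injective, $\sigma=0$, a contradiction.

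For $p\in\mathbb Z^2$ let $e_p=e^{i(p_1\xi+p_2\theta)}$, and consider the closed subspace
\[
\mathcal A_p=\{a\in C(P;\mathbb C):\ a\,e_p\in\mathcal L+i\mathcal L\}.
\]
By \eqref{eq:gen} and the claim, $c(\xx)s\in\mathcal A_q$ for every continuous $c$ and every $q=(n,\pm1)$. The bracket of $e_p$ and $e_q$ is $\pm\det(p,q)e_{p+q}$. So, for such $q$,
\begin{equation}\label{eq:bracket}
c(\xx)s\,\mathcal A_p\subset\mathcal A_{p+q}\qquad\text{whenever }\det(p,q)\ne0 .
\end{equation}
For each $p\ne0$ there is $q=(n,1)$ with $\det(p,q)\neq0$. Using \eqref{eq:bracket} with $q$ and then with $-q$ gives $c(\xx)s^2\mathcal A_p\subset\mathcal A_p$. By the Stone--Weierstrass theorem, $\mathcal A_p$ is an ideal. It is therefore all of $C(P;\mathbb C)$ as soon as it contains $s$.

This is the case if $p_2=\pm1$. The inclusion $s\mathcal A_{p-q}\subset\mathcal A_p$ extends it to $p_2=0$ and, by induction, to $p_2\ge2$. Complex conjugation gives $p_2\le-2$. Finally, functions of $(\xx,s)$ alone generate the identity. Thus $\mathcal L$ contains all real trigonometric polynomials with continuous coefficients, and these are dense.
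\end{proof}

\begin{proposition}\label{prop:coils}
Let $g$ be an impulsive solution with datum $f_0$. There are piecewise constant controls $\bb_n$ such that any corresponding solutions with datum $f_0$ satisfy $\|f_n(t)-g(t)\|\to0$, for $t=T$ and for all $t\notin\{t_j\}$.
\end{proposition}

\begin{proof}
We first realize one flip $\Sigma$, with box $A$ and arc $|\theta-\theta_0|<a$.

\emph{Step 1: a word close to the flip.} For a large integer $j$ let
\[
\Gamma=\big[(\xi/\pi)^{2j}+((\theta-\theta_0)/a)^{2j}\big]^{1/j}.
\]
This function is even and homogeneous of degree two about $(0,\theta_0)$. Its Hamiltonian orbits in the plane thus have a common period $\tau_0$, and its flow at time $\tau_0/2$ is $(\xi,\theta)\mapsto(-\xi,2\theta_0-\theta)$. Choose a smooth $\beta$, constant near $0$ and zero near $[1,\infty)$, with $\beta'=\tau_0/2$ on $[1/j,1-1/j]$. Let $\zeta(\xx,s)$ be continuous and equal to ${\bf 1}_A$ outside a set of small measure.

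The set $\{1/j\le\Gamma\le1-1/j\}$ nearly fills the rectangle $\{|\xi|<\pi,\ |\theta-\theta_0|<a\}$. So the time-one map of $\zeta\beta(\Gamma)$ changes $\theta$ as $\Sigma$ does, outside a set of small measure. By Lemma~\ref{lem:words} there is a word for which $\int_{P\times\TT^2}\Psi$ is as small as we wish. Here $\Psi(\xx,s,\xi,\theta)$ is the distance between the angles produced by the word and by $\Sigma$.

\emph{Step 2: realizing the word.} For a flight, set $B=0$ during a time $\varepsilon\tau$. For a kick, apply during a time $\varepsilon^2$ the field
\[
B=-\varepsilon^{-2}\big(nK_1/\varepsilon+\bb\cdot\KK\big),
\]
which has the form \eqref{eq:coils}. Consider a particle starting with $(\xx,s)\in P$. For small $\varepsilon$ it does not meet the walls during the word. By Lemma~\ref{lem:bounds}(i), with $\xi=K_1(\xx)/\varepsilon$,
\[
\dot\xx=O(1),\qquad\dot s=O(1),\qquad\dot\theta=-B+O(1),\qquad\dot\xi=\varepsilon^{-1}s\,\nabla K_1\cdot\omega .
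\]
Each kick and each flight is therefore realized with an error $O(\varepsilon)$ in $(\xx,s,\xi,\theta)$. These maps are Lipschitz, so the same holds for the word.

It remains to account for the initial value of $\xi$. Since $\nabla K_1\ne0$ on $\Omega'$, the map $K_1$ sends absolutely continuous measures to absolutely continuous measures. The function $\Psi$ is bounded and uniformly continuous in $\xi$. Approximating it by trigonometric polynomials in $\xi$ and using the Riemann--Lebesgue lemma, we find
\[
\lim_{\varepsilon\to0}\int_{P\times\TT}\Psi\big(\xx,s,K_1(\xx)/\varepsilon,\theta\big)=\frac1{2\pi}\int_{P\times\TT^2}\Psi .
\]
We now let $P$ exhaust $\Omega\times(0,\infty)$ up to a null set and take a diagonal sequence. This gives controls of duration tending to zero whose flows $Z_n$ converge to $\Sigma$ locally in measure. The convergence is uniform over electric fields obeying the bound of Lemma~\ref{lem:bounds}.

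\emph{Step 3: concatenation.} The maps $Z_n$ and $\Sigma$ preserve measure. Hence $\varphi\circ Z_n\to\varphi\circ\Sigma$ in $L^1$, first for continuous compactly supported $\varphi$ and then for all $\varphi\in L^1$. Suppose that the states $f_n^-$ before the control converge to $f$ in $L^1$. Since $\Sigma$ is an involution, the states $f_n^+$ after it satisfy
\[
\|f_n^+-f\circ\Sigma\|=\|f_n^--(f\circ\Sigma)\circ Z_n\|\to0 .
\]
We realize in this way the flips of each $\Sigma_j$ just after $t_j$, and those of $\Sigma_M$ just before $T$. At all other times we set $B=0$. The conclusion follows by induction on $j$ from Lemma~\ref{lem:bounds}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}

By Proposition~\ref{prop:coils} and a diagonal argument, it suffices to approximate $F$ in the distance $d$ by impulsive solutions. Uniform convergence of the fields then follows from their equicontinuity. Cases (c)(i) and (c)(ii) are thus given by Proposition~\ref{prop:track}.

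For (b), let $m_\ell=m(0)*_k\eta_\ell$ and $\tilde f_\ell=\int_0^1{\bf 1}_{\{|\theta|<\pi m_\ell\}}\,d\lambda$. Then $\av{\chi_{\tilde f_\ell}}=m_\ell$, so $\tilde f_\ell$ is equimeasurable with $f_0$. By Lemma~\ref{lem:sort}, suitable shuffles $f_0^\ell$ of $\tilde f_\ell$ converge to $f_0$ in $L^1$. They converge in $\DD$, because $R(f_0^\ell)^2\le R(f_0)^2+4\ell$ and $R$ is lower semicontinuous. Now $S_\ell F$ is a relaxed solution with datum $f_0^\ell$ that satisfies \eqref{eq:BV}. Proposition~\ref{prop:track} gives impulsive solutions $g^\ell$ with data $f_0^\ell$ and $d(\chi_{g^\ell},F)\to0$. This proves (b).

For (c)(iii), choose a sequence $(\Phi_j)$ that is dense for $d$ among all relaxed solutions. This is possible because $d$ is dominated by a separable $L^1$ norm. Define
\[
\Delta_j(f_0)=\inf\{d(\chi_g,\Phi_j):\ g\text{ is an impulsive solution with datum }f_0\}.
\]
For fixed times and shuffles, $g$ depends continuously on $f_0$ by Lemma~\ref{lem:bounds}(ii). So each $\Delta_j$ is upper semicontinuous on the Baire space $\DD$, and their common points of continuity form a dense $G_\delta$ set $\DD_*$.

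Let $f_0\in\DD_*$ and let $F$ be a relaxed solution with this datum. Given $\epsilon>0$, choose $j$ with $d(F,\Phi_j)<\epsilon$. The construction for (b) gives $\Delta_j(f_0)=\lim_\ell\Delta_j(f_0^\ell)<\epsilon$. Hence some impulsive solution with datum $f_0$ is within $2\epsilon$ of $F$. \qed

\section{Instantaneous and full-horizon confinement}\label{sec:compare}

\subsection{The optimal evolution without self-consistent field}

Assume that $f_0\in\DD$ is independent of $x$ and that $m_0=\av{\chi_{f_0}}$ is even in $y$. For each $(s,\lambda)$ let $\mu^*(t,y)$ be the entropy solution on $\RR$ of
\begin{equation}\label{eq:traffic}
\partial_t\mu-s\,\partial_yQ(\mu)=0,\qquad
\mu(0,y)=\begin{cases}1,&y<0,\\ m_0(y),&0<y<1,\\ 0,&y>1.\end{cases}
\end{equation}
This is a traffic model in which cars drive from the wall toward the midplane. Define
\begin{equation}\label{eq:fstar}
F^*={\bf 1}_{\{-\sgn(y)\,v_y>s\cos(\pi\mu^*(t,|y|))\}},\qquad f^*=\int_0^1F^*\,d\lambda .
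\end{equation}
On each circle $f^*$ decreases with the angle between $\vv$ and the inward direction. Among all rearrangements of the circle, it therefore has the largest inward flux at the current instant. It depends neither on the horizon nor on the cost.

We call a locally bounded Borel function $W(|y|,|\vv|)$ a \emph{confining weight} if it is nondecreasing in $|y|$. Examples are $y^2$ and the kinetic energy in a boundary strip.

\begin{theorem}\label{thm:opt}
Let $f_0$ be as above and let $\KK$ be slab coils. In (a)--(c) let $\kappa=0$.
\begin{enumerate}[(a)]
\item For every admissible field $B(t,x,y)$, every confining weight $W$ and every $t\in[0,T]$,
\[
\int Wf(t)\,d\xx\,d\vv\ \ge\ \int Wf^*(t)\,d\xx\,d\vv .
\]
\item There are piecewise constant controls whose solutions with datum $f_0$ converge to $f^*$ in $L^1((0,T)\times\Omega\times\RR^2)$, and in $L^1$ at time $T$.
\item If $W$ is strictly increasing in $|y|$, every minimizing sequence for $\int_0^T\!\int Wf$ converges to $f^*$ in $L^1((0,T)\times\Omega\times\RR^2)$.
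\item Let $\mathcal J(f)=\int_0^T\!\int Wf+\int W_Tf(T)$ with confining weights $W,W_T$. Then $V_\KK(f_0)\to\mathcal J(f^*)$ as $\kappa\to0$. The same holds for the infimum over all admissible fields.
\end{enumerate}
\end{theorem}

\begin{proof}
The flux $-sQ$ is strictly convex on $[0,1]$, and ${\bf 1}_{\{y<0\}}$ and ${\bf 1}_{\{y<1\}}$ are stationary entropy solutions. By the comparison principle \cite{Kruzkov}, $\mu^*=1$ for $y<0$, $\mu^*=0$ for $y>1$, and $\mu^*$ is nonincreasing in $\lambda$. In particular no flux crosses $y=0$ or $y=1$. The moments of $F^*$ are $m=\mu^*(t,|y|)$ and $\JJ=(0,-\sgn(y)\,sQ(m))$. Hence $F^*=\chi_{f^*}$ is a relaxed solution. Weak convergence of indicator functions to an indicator function is strong, so (b) follows from Theorem~\ref{thm:main}(c)(i).

We prove (a) for every relaxed solution $F$. By the Lax formula \cite{Lax}, the function $U^*(t,y)=\int_y^\infty\mu^*(t,y')\,dy'$ satisfies
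\begin{equation}\label{eq:lax}
U^*(t,y)=\max_{|c|\le1}\big[U^*(0,y+sct)-st\,\Lambda(c)\big],
\end{equation}
where
\[
\Lambda(c)=\max_{0\le\mu\le1}\big(Q(\mu)-c\mu\big)=\frac{\sqrt{1-c^2}-c\arccos c}{\pi}.
\]
For $0<y<1$ let $\bar F$ be the average over $x$ of $\frac12[F(x,y,\theta)+F(x,-y,-\theta)]$. Put $\mu=\av{\bar F}$ and $q=-\av{v_y\bar F}$. Extend $(\mu,q)$ by $(1,0)$ for $y<0$ and by $(0,0)$ for $y>1$.

Testing \eqref{eq:relaxed} with functions of $(t,|y|,k,\lambda)$ gives $\partial_t\mu-\partial_yq=0$ on $\RR$, for almost every $(s,\lambda)$. Thus $U=\int_y^\infty\mu$ is Lipschitz, with $\partial_tU=-q$ and $\partial_yU=-\mu$. By \eqref{eq:Q}, $q\le sQ(\mu)$. Therefore, for $|c|\le1$,
\[
\partial_tU-sc\,\partial_yU=-q+sc\mu\ge-s\Lambda(c)\qquad\text{a.e.}
\]
We integrate along the lines of velocity $-sc$. This is legitimate on almost every line, and the result extends to all lines by continuity. Comparing with \eqref{eq:lax} gives $U\ge U^*$. Moreover $U(t,0)=U^*(t,0)$, since mass is conserved. For nondecreasing $W$ it follows that
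\begin{equation}\label{eq:dom}
\int_0^1W(\mu-\mu^*)\,dy=\int_0^1(U-U^*)\,d_yW\ge0 .
\end{equation}
Integration in $(k,\lambda)$ proves (a).

For (c), let $F$ be a limit point of a minimizing sequence, as in Theorem~\ref{thm:main}(a). By (a) and (b) it has the same cost as $F^*$. Then \eqref{eq:dom} forces $U=U^*$, whence $\mu=\mu^*$ and $q=sQ(\mu^*)$. The case of equality in \eqref{eq:Q} gives $\bar F=F^*$ for $y>0$. Since $F^*$ takes only the values $0$ and $1$, we conclude that $F=F^*$ and that the convergence is strong.

In (d), the lower bound follows from Theorem~\ref{thm:main}(a) with $\kappa_n\to0$ and from \eqref{eq:dom}. For the upper bound, fix the times and shuffles of an impulsive solution that is nearly optimal for $\kappa=0$. Its cost is continuous in $\kappa$ by Lemma~\ref{lem:bounds}(ii), and Proposition~\ref{prop:coils} applies for each $\kappa$.
\end{proof}

\subsection{The double Sod test}

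Consider the first test of \cite{ADFP} with $\kappa=0$, after rescaling the channel and truncating large speeds. The datum equals $e^{-s^2/2}/2\pi$ in a central layer and $1.25\,e^{-5s^2}/2\pi$ outside it. The central value is the larger one when $s^2>\frac29\log1.25$, in particular when $s>0.223$. At these speeds every datum in \eqref{eq:traffic} is a stationary shock. So no field can lower the content of a boundary strip below its initial value at these speeds, and the optimum keeps it constant. Only slower particles can be moved inward.

The instantaneous rule \eqref{eq:fstar} differs from the feedback used in \cite{ADFP}. That feedback is proportional to moments that are odd in $v_x$. For the Sod datum the uncontrolled solution is even in $v_x$, so at the kinetic level the feedback vanishes along it. The rule \eqref{eq:fstar} instead uses all rearrangements of each circle.

\subsection{Anticipation in the presence of the self-consistent field}

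We call a relaxed solution \emph{inward} if it is independent of $x$ and $yJ_y\le0$. Any slab evolution that maximizes the current inward flux, as $F^*$ does, has this property.

\begin{proposition}\label{prop:ant}
For every $\kappa>0$ there are a symmetric slab datum $f_0\in\DD$, with positive mass in the strip $\{|y|>1/2\}$, and a horizon $T$ with the following properties. Along every inward relaxed solution the mass in the strip is constant. With any slab coils, starting from $f_0$, the mass in the strip at time $T$ can be made arbitrarily small.
\end{proposition}

\begin{proof}
We describe the half $y>0$ and extend by symmetry. Let $f_0={\bf 1}_{\{|\theta|<\pi(m_1+m_2)\}}$, where $m_1,m_2$ are nonzero smooth functions of $(y,k)$ with values in $[0,1/4]$. The hot part $m_1$ is supported in $(0,0.1)\times(k_1,k_1+1)$. The cold part $m_2$ is supported in $(0.7,0.8)\times(\delta,2\delta)$. Put $M_i=2\pi\iint m_i\,dy\,dk$, so that $\bar\rho=M_1+M_2$. We fix the shape of $m_1$, take $\delta$ small, and then take $k_1$ large, so that
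\[
M_2\le M_1/9,\qquad 2\delta<\kappa M_1/45,\qquad k_1\ge2\kappa\bar\rho+\delta .
\]
For symmetric densities the field is $E=\kappa\big(\int_0^y\rho-\bar\rho y\big)$, and $|E|\le\kappa\bar\rho$.

Initially $E_0=-\phi_0'\ge\kappa M_1/9$ on $[0.5,0.8]$. On the support of $m_2$ we therefore have
\[
k+\phi_0(y)\le e_*:=2\delta+\phi_0(0.7)<\phi_0(0.5).
\]
For an inward solution, $\partial_tE=-2\pi\kappa\iint J_y\,dk\,d\lambda\ge0$ on $y>0$, so $E\ge E_0$ there. Let $\zeta,\beta\ge0$ be smooth and nondecreasing, vanishing exactly on $(-\infty,0.1]$ and $(-\infty,e_*]$ respectively. By \eqref{eq:relaxed},
\[
\frac d{dt}\int\zeta(y)\,\beta(k+\phi_0)\,m=\int J_y\big[\zeta'\beta+\zeta\beta'(E-E_0)\big]\le0 .
\]
The integral on the left is zero initially, so it remains zero. Hence $m$ and $\JJ$ vanish near $y=1/2$, and likewise near $y=-1/2$. The mass in the strip is constant.

We now construct a better relaxed solution. Translate the two populations with velocities $u_i(t)$, that is, solve
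\[
\partial_tm_i+u_i(t)(\partial_y+E\partial_k)m_i=0 .
\]
Their spatial densities are translated rigidly, which determines $E$. First move the hot population outward by $0.8$. Then move the cold one inward by $0.3$. Finally bring the hot one back.

The hot particles lose at most $1.6\,\kappa\bar\rho$ in energy. During the second stage $E\le\kappa(M_2-0.4\bar\rho)<0$ on $[0.4,0.8]$, so the cold particles gain energy. Thus $k\ge\delta$ on both supports at all times. Take $|u_i|\le\sqrt{\delta/2}$ and $T$ large enough to complete the three stages. With $m=m_1+m_2$ and $J_y=u_1m_1+u_2m_2$, the function
\begin{equation}\label{eq:ansatz}
F=m+\frac{2J_y}{s}\sin\theta
\end{equation}
has values in $[0,1]$ and moments $m$ and $(0,J_y)$. It is a relaxed solution, it satisfies \eqref{eq:BV}, and it leaves the strip empty at time $T$. Theorem~\ref{thm:main}(c)(ii) concludes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

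Without a bound on the amplitude, and up to arbitrarily small changes of the datum, the evolutions that a magnetic field can approximate on a given horizon are the solutions of \eqref{eq:relaxed}. Two coils suffice in the channel, and one in the slab case. For symmetric slab data and confining weights, an instantaneous rule is optimal when $\kappa=0$. For $\kappa>0$ it can be necessary to move part of the plasma outward first.

The results have clear limits. Our controls are large and rapidly varying, and we give no rate of convergence in terms of their amplitude. For a prescribed amplitude bound, the relaxed problem gives only a lower bound on the cost. As in \cite{ADFP,Knopf}, the electric field induced by $\partial_tB$ is not part of the model, and it would not be small for these controls. The explicit solution of Section~\ref{sec:compare} does not cover costs that depend on the direction of $\vv$. Finally, for $\kappa>0$ we do not know whether every relaxed solution with a smooth datum can be approximated from that exact datum.

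\appendix
\section{A relaxed solution that requires a change of datum}

Let $f_0$ depend on $k$ only. It is then a stationary solution for every $B$, as noted in \cite{LW}. Suppose that the coils vanish on the walls; an example satisfying \eqref{eq:K} is
\[
\KK=(1-y^2)\big(1,\ (2+y)\cos x,\ (2+y)\sin x\big).
\]
The magnetic force is then Lipschitz on the doubled torus for bounded velocities, and Loeper's uniqueness proof applies. So $f\equiv f_0$ is the only solution. The next result therefore shows that Theorem~\ref{thm:main}(b) fails in general with $f_0^n=f_0$.

\begin{proposition}
For $\kappa>0$ there are a datum $f_0=f_0(k)\in\DD$ and a relaxed solution with this datum for which $\EE(T)\ne0$.
\end{proposition}

\begin{proof}
We construct $m$ and $J_y$, independent of $x$ and $\lambda$, and define $F$ by \eqref{eq:ansatz}. For $n\ge0$ choose nonzero functions $0\le w_n\in C_c^\infty(-1,1)$ with $w_{n+1}>0$ on $\supp w_n$. Let $E^n=\sum_{j>n}\epsilon_jw_j$, where the $\epsilon_j>0$ are specified below and satisfy $\sum\epsilon_j\|w_j\|_{C^1}\le1$.

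During the time window $(2^{-n-1}T,2^{-n}T)$, we act only on the energy band $\Gamma_n=(1+2^{-n-1},1+2^{-n})$. We raise the field there from $E^n$ to $E^{n-1}$. The datum vanishes outside the bands.

In the second half of the window we set
\[
J_y=-\frac{\epsilon_n}{2\pi\kappa}\,\alpha_n(t)\,w_n(y)\,\gamma_n(k),
\]
where $\alpha_n,\gamma_n$ are smooth probability densities supported in that half and in $\Gamma_n$. We let $m$ evolve by \eqref{eq:relaxed}. This adds $\epsilon_nw_n$ to the field. Since $|E|\le1$, we can fix $\epsilon_n$ so that $|J_y|$ and the change of $m$ are at most $1/10$.

In the first half we bring $m$ close to $1/2$ on $\supp w_n\times\Gamma_n$, without changing $\rho$. Let $p(k)$ be a triangular wave on $\Gamma_n$, with slopes $\pm1/2$, extreme values $\pm\delta_n$, a whole number of periods, and zero endpoint values. Set $f_0=\frac12+p'\in\{0,1\}$ on $\Gamma_n$. Let $\zeta(t,y)\in[0,1]$ be smooth and compactly supported in $\{E^n>0\}$. We require it to vanish at the start of the window and to equal one on $\supp w_n$ at its midpoint. Put
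\[
\Pi=\frac{\sgn(p)\,\big(|p|-\delta_n(1-\zeta)\big)_+}{E^n},\qquad J_y=\partial_t\Pi,\qquad m=f_0-(\partial_y+E^n\partial_k)\Pi,
\]
with $\Pi=0$ outside the support of $\zeta$. The function $\Pi$ is Lipschitz and $\int\Pi\,dk=0$. So the field remains $E^n$ and \eqref{eq:relaxed} holds.

Almost everywhere on $\{\Pi=0\}$ we have $m=f_0$ and $J_y=0$. On $\{\Pi\ne0\}$ we have $m=\frac12+O(\delta_n)$ and $J_y=O(\delta_n)$, and we choose $\delta_n$ so that both errors are at most $1/10$. At the midpoint of the window, $\Pi\ne0$ almost everywhere on $\supp w_n\times\Gamma_n$.

Since $s\ge\sqrt2$ on the bands, $F$ has values in $[0,1]$ throughout. As $t\to0$, the set where $m\ne f_0$ has measure tending to zero. Thus $F$ is a relaxed solution with datum $f_0$, and its final field is $\sum_{j\ge0}\epsilon_jw_j\neq0$.
\end{proof}

\end{document}
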